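# Sharp Limits of Sobolev Training for Physics Informed Neural Networks: the Kinetic Fokker–Planck Equation with Absorbing Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev-PINNs add derivatives of the residuals to the loss of a Physics Informed Neural Network (PINN), and have been observed to train faster as the order increases. We determine which orders are admissible for the kinetic Fokker–Planck equation with absorbing walls. The domain is bounded, connected and smooth, in any dimension, and need not be convex. The initial datum is smooth, compactly supported, nonnegative and nonzero. Losses are exact integrals, and networks are tanh networks times a decaying velocity weight.

If the equation is penalized in $W^{s,p}$ and the boundary condition in $W^{\sigma,p}$, with $2\le p<\infty$, the loss has infimum zero if and only if $s\le\frac4{3p}-\frac12$ or $\sigma\le\frac12+\frac1p$. For $p=2$ and equal integer orders, gradient descent on the output layer of an explicit shallow network has three regimes. The cost of reaching test error $\varepsilon$ is polynomial in $1/\varepsilon$ for the $L^2$ loss and at least exponential for the $H^1$ loss. For $H^2$ and higher losses, the error stays above a positive constant. The lower bounds extend to the averaged error of fully trained deep networks under stated conditions on the steps.

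## 1. Introduction

A PINN solves a differential equation by minimizing the residuals of the equation, the initial condition and the boundary condition. Son, Jang, Han and Hwang [23] proposed to measure these residuals in Sobolev norms. They proved that a vanishing loss forces convergence in a Sobolev space for several equations, including the kinetic Fokker–Planck equation on a periodic interval. In their experiments with smooth solutions, the $H^2$ loss trained fastest, followed by $H^1$ and then $L^2$. They left the Fokker–Planck equation in higher-dimensional domains open, and named convexity of the boundary as the difficulty.

A stability theorem of this kind does not say whether the loss can become small, or how long training takes. We answer both questions for absorbing walls. Convexity plays no role, and the observed ranking of the losses is reversed. With the equation penalized in $H^k$ and the boundary condition in $H^l$, the gradient method of Theorem 4.3 behaves as follows.

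| Orders | Infimum of the loss | Width × steps for test error $\varepsilon$ |
|---|---|---|
| $k=0$ or $l=0$ | zero | at most $C\varepsilon^{-C}$ |
| $k\ge1$, $l=1$ | zero | finite, but at least $e^{c/\varepsilon}$ |
| $k\ge1$, $l\ge2$ | positive | small $\varepsilon$ is never reached |

The cause lies at the grazing set, where the velocity is tangent to the wall. We find an integral identity that holds for every smooth function and fails for every nontrivial nonnegative solution. In weak norms a network can compensate for this defect at little cost. In strong norms it cannot.

This paper makes three contributions.

1. We find the exact Sobolev orders, including endpoints, at which the loss can be driven to zero, for both penalized and exactly imposed boundary conditions.
2. We prove the three training regimes above, measured by the test error used in [23].
3. We extend the lower bounds to any depth and width, without linearizing the training dynamics.

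## 2. Related works

Sobolev training was introduced for regression in [4], and for PINNs in [23] and [25]. Acceleration has been proved for elliptic equations in a kernel model [17] and for shallow teacher–student models [21]. Stability of the $L^2$ loss for kinetic Fokker–Planck boundary problems was studied in [11]. For elliptic equations, exact boundary values improve the error estimates [19]. Here they destroy convergence once the residual is measured in $H^1$.

Residual minimization is known to fail for discontinuous coefficients [18], for some nonlinear first-order problems [5], and through velocity tails in the BGK model [15]. The closest classical phenomenon is the failure of smooth trial functions at reentrant corners [3]. Our identity follows the method of dual singular functions from corner theory [6]. In our problem the equation is linear, the coefficients, data and domain are smooth, and the standard loss works. The added derivatives cause the failure.

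The grazing singularity itself is known. Its profile appears in [7], and boundary regularity was developed in [13, 12, 8]. Zhu [26] proved the optimal kinetic Hölder exponent $1/2$, and Kim and Weidner [14] obtained higher-order expansions. Kinetic traces are studied in [20]. Lemmas 6.2, 6.3 and 6.5 are versions of this known behavior, proved here in the form we need. We are not aware of earlier results on the admissible Sobolev losses for this problem or on their training.

Our network approximation uses a Fourier representation in the manner of [1]. The use of slow parameter growth to bound training speed follows [24].

## 3. Loss Functions

Let $Q=(0,T)\times\Omega\times\mathbb R^d$ and $\Gamma=(0,T)\times\partial\Omega\times\mathbb R^d$. Let $\Gamma_-$ and $\Gamma_+$ be the parts of $\Gamma$ where $v$ points into and out of $\Omega$. We consider

$$
\begin{aligned}
Pu:=\partial_tu+v\cdot\nabla_xu-\beta\nabla_v\cdot(vu)-\Delta_vu&=0&&\text{in }Q,\\
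u(0)&=u_0&&\text{in }\Omega\times\mathbb R^d,\\
u&=0&&\text{on }\Gamma_-.
\end{aligned}
\tag{3.1}
$$

Any other positive diffusion coefficient reduces to this one by a dilation of $(x,v)$.

**Standing assumptions.** We assume $d\ge1$, $T>0$ and $\beta\ge0$. The open set $\Omega\subset\mathbb R^d$ is bounded and connected, with $C^\infty$ boundary. For some $V_0>0$,

$$u_0\in C_c^\infty(\Omega\times B_{V_0}),\qquad u_0\ge0,\qquad u_0\not\equiv0.$$

We write $u$ for the unique bounded classical solution [16].

Let $\mathcal S$ be the space of smooth functions on $\overline Q$ whose derivatives of every order, including zero, decay faster than any power of $|v|$. A *network* is a function

$$u_\theta=\omega(v)\,\mathcal N_\theta(t,x,v),\qquad \omega=e^{-\langle v\rangle},\qquad\langle v\rangle=(1+|v|^2)^{1/2},$$

where $\mathcal N_\theta$ is a fully connected tanh network with $L\ge1$ hidden layers and an affine output layer. It belongs to $\mathcal S$ and is linear in the output-layer parameters $a$.

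A *masked network* is $\mathfrak m\,u_\theta$. Here $\mathfrak m(x,v)$ is a fixed smooth function, with polynomially bounded derivatives, that vanishes exactly on $\overline{\Gamma_-}$. Masked networks satisfy the boundary condition exactly.

For $s,\sigma\ge0$ and $2\le p<\infty$, define

$$
\mathcal L_{s,\sigma,p}(f)=\|Pf\|^p_{W^{s,p}(Q)}+\|f(0)-u_0\|^p_{W^{s,p}(\Omega\times\mathbb R^d)}+\|f\|^p_{W^{\sigma,p}(\Gamma_-)}.
$$

Derivatives on $\Gamma_-$ are taken in $t$, in $v$, and along $\partial\Omega$. Fractional spaces are defined by real interpolation, with index $p$, between consecutive integer orders. For integers $k,l\ge0$, put $\mathcal L_{k,l}=\mathcal L_{k,l,2}$. The test error is

$$\mathcal E(f)=\sup_{0\le t\le T}\|f(t)-u(t)\|_{L^2(\Omega\times B_{V_0})}.$$

Constants $c,C>0$ may depend on the problem and on the orders and exponents. They do not depend on the network.

## 4. Theoretical Results

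All results use the standing assumptions. The proofs are in section 6.

### 4.1. The admissible orders

Set

$$s_p=\frac4{3p}-\frac12,\qquad\sigma_p=\frac12+\frac1p.$$

**Theorem 4.1.** *Let $2\le p<\infty$ and $s,\sigma\ge0$.*

1. *If $s\le s_p$ or $\sigma\le\sigma_p$, the infimum of $\mathcal L_{s,\sigma,p}$ over networks with one hidden layer is zero.*
2. *If $s>s_p$ and $\sigma>\sigma_p$, then $\mathcal L_{s,\sigma,p}(f)\ge c$ for every $f\in\mathcal S$.*
3. *The infimum over masked networks is zero if and only if $s\le s_p$.*

A vanishing loss implies a vanishing test error, by Lemma 6.1. For $p=2$ the thresholds are $1/6$ and $1$. With exact boundary values and no derivatives in the loss, the admissible exponents $p\ge2$ are exactly $p\le8/3$.

**Theorem 4.2.** *Let $k\ge1$.*

1. *Suppose $l\ge2$, and let $\mathcal V\subset\mathcal S$ be a linear space, such as all networks of a given depth. All minimizing sequences of $\mathcal L_{k,l}$ in $\mathcal V$ converge in $C([0,T];L^2(\Omega\times B_{V_0}))$ to one function $u_*$, and $\mathcal E(u_*)\ge c$. For any architecture, every critical point $\theta$ of the loss also satisfies $\mathcal E(u_\theta)\ge c$. Both statements hold for masked networks with any $l$.*
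2. *Every network with $L$ hidden layers satisfies*
$$\mathcal L_{k,1}(u_\theta)\ge\frac{c}{L\log(2+|\theta|)}.$$

### 4.2. Three regimes of gradient descent

For an integer $M\ge8$ and $z=(t,x,v)$, consider

$$
\mathcal N_a(z)=\sum_{(\xi,\xi_0)\in G_M}a_{\xi,\xi_0}\tanh(\xi\cdot z+\xi_0),\qquad G_M=\big(M^{-1}\mathbb Z\cap[-M,M]\big)^{2d+2}.\tag{4.1}
$$

The loss $a\mapsto\mathcal L_{k,l}(\omega\mathcal N_a)$ is quadratic. Run gradient descent from $a=0$, with step equal to the reciprocal of the largest Hessian eigenvalue. Let $f_N$ be the network after $N\ge1$ steps.

**Theorem 4.3.**

1. *If $k=0$ or $l=0$, then $\mathcal E(f_N)\le CM^{-c}$ whenever $N\ge M^C$.*
2. *If $k\ge1$ and $l=1$, then both $\mathcal E(f_N)$ and $\mathcal L_{k,1}(f_N)$ are at least $c/\log(MN)$ for all $M,N$. For $N\ge M^C$, both $\mathcal E(f_N)^2$ and $\mathcal L_{k,1}(f_N)$ are at most $C/\log M$.*
3. *If $k\ge1$ and $l\ge2$, then $\mathcal E(f_N)\ge c$ for all $M,N$.*

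### 4.3. Deep networks

Fix any architecture. Let $\theta_n$ be a possibly random training sequence whose output layer obeys

$$a_{n+1}=a_n-\eta_ng_n,\qquad\mathbb E[g_n\mid\theta_0,\dots,\theta_n]=\nabla_a\mathcal L_{k,l}(u_{\theta_n}),$$

with deterministic $\eta_n>0$. The hidden layers may follow any rule. Put

$$S_N=\sum_{n<N}\eta_n,\qquad \Sigma_N=\mathbb E\Big[|a_0|^2+\sum_{n<N}|a_{n+1}-a_n|^2\Big],\qquad R_N=\max_{n<N}\mathbb E|\theta_n|.$$

Assume these are finite, and define the averaged error $\overline{\mathcal E}_N=S_N^{-1}\sum_{n<N}\eta_n\,\mathbb E\,\mathcal E(u_{\theta_n})$.

**Theorem 4.4.** *For $k\ge1$,*

$$
\overline{\mathcal E}_N+C\frac{\Sigma_N}{S_N}\ge
\begin{cases}\dfrac{c}{L\log(2+R_N)},&l=1,\\[2mm] c,&l\ge2\text{, or masked networks}.\end{cases}
$$

*In particular, suppose all layers are trained from a fixed initialization by either of these methods:*

- *gradient descent with $\eta_n\le1$ and $S_N\to\infty$, where each step lowers the loss by at least $\frac12\eta_n|\nabla_\theta\mathcal L_{k,l}|^2$;*
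- *stochastic gradient descent with $\eta_n=(n+1)^{-\gamma}$, $0<\gamma<1$, and unbiased gradient estimates with uniformly bounded second moments.*

*Then $\liminf\overline{\mathcal E}_N\log N\ge c/L$ if $l=1$, and $\liminf\overline{\mathcal E}_N\ge c$ if $l\ge2$ or the networks are masked.*

**Remark 4.5.** The lower bounds use only $x$-derivatives of the residual and $v$-derivatives of the boundary value. They remain true without the other derivatives, and with any fixed positive weights on the three terms.

**Remark 4.6.** These results do not contradict the periodic theorem of [23], where there is no wall. The Fokker–Planck loss displayed there has an $L^2$ boundary term, so its analogue here is in the polynomial regime. The proof there penalizes first derivatives on the boundary, whose analogue is the logarithmic regime. No loss can give the $H^1(Q)$ convergence of the periodic case, because $u\notin H^1(Q)$; see Lemma 6.3.

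**Remark 4.7.** Failure is also generic with a source or nonzero inflow. The quantity $(\inf_{\mathcal S}\mathcal L_{s,\sigma,p})^{1/p}$ is the distance of the data from a fixed linear space, and hence a seminorm. In the range of Theorem 4.1(2), take any data and add $\lambda u_0$ to the initial datum. The infimum is then positive for all but at most one $\lambda\in\mathbb R$.

## 5. Discussion and Conclusion

For absorbing walls and quadratic losses of integer order, the results give a simple rule. Derivatives may be added to the equation residual or to the boundary penalty, but adding them to both makes training exponentially slow or inconsistent. An exactly imposed boundary condition acts like a penalty of infinite order. The rule is the same in every dimension and for every smooth shape.

The results concern integral losses and unbiased sampling of them. They do not cover a fixed finite collocation set. The constants are not estimated numerically, and the polynomial exponents may depend on $d$. The training upper bounds are proved only for (4.1). We do not treat $p<2$ or reflecting walls. Specular reflection has much higher regularity [22], so its thresholds should differ.

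## 6. Proofs for the Theorems in Section 4

### 6.1. Preliminaries

Let $y(x)$ be the signed distance to $\partial\Omega$, positive inside. Fix $y_0>0$ so that $y$ is smooth for $|y|\le2y_0$ and $u_0=0$ for $y\le2y_0$. In this collar set

$$\nu=\nabla y,\qquad H=\nabla^2y,\qquad w=v\cdot\nu,\qquad\partial_w=\nu\cdot\nabla_v.$$

Then $|\nu|=1$, $H\nu=0$, and $\Gamma_-=\{y=0,\ w>0\}$. For $y\ge0$ put $r=y^{1/3}+|w|$. The function $r^{-\gamma}$ is locally integrable exactly when $\gamma<4$. Let $P_0=P+d\beta$, which has no zeroth-order term. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

We use three standard tools.

**Representation.** Let $dX=-V\,dt$ and $dV=\beta V\,dt+\sqrt2\,d\mathbf B$, started at $(x,v)$, and let $\tau_\Omega$ be the exit time of $X$ from $\Omega$. By [16, Theorems 2.10 and 2.20],

$$u(t,x,v)=e^{d\beta t}\,\mathbb E[u_0(X_t,V_t);\ \tau_\Omega>t].\tag{6.1}$$

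This function is smooth inside and continuous up to the boundary. For $t>0$ it is positive except on $\{y=0,\ w\ge0\}$, where it vanishes. Almost surely the process visits the exterior of $\overline\Omega$ immediately after $\tau_\Omega$ [16, Proposition 2.8].

Omitting the killing gives the whole-space solution $u_{\rm free}\ge u$. The process is Gaussian and affine in $(x,v)$, so $u_{\rm free}$ and all its derivatives are $O(e^{-c|v|^2})$ for $0\le t\le T+1$. We absorb powers of $\langle v\rangle$ into such factors without comment.

**Comparison.** Let $g$ be smooth in a bounded open set and continuous on its closure, with $Pg\ge0$. By Itô's formula, $g\ge0$ if this holds at all points where the process, run backward in $t$, can leave the set. No condition is needed at the final time. Since $\dot y=-w$, none is needed on $\Gamma_+$ either.

**Interior estimates.** Let $\lambda\le\langle v\rangle^{-1}$, and suppose $Pg=0$ in the cylinder

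$$|t'-t|<\lambda^2,\qquad|x'-x-(t'-t)v|<\lambda^3,\qquad|v'-v|<\lambda.$$

Then $g$ is smooth there, and

$$|\partial_{t,x}^\alpha\partial_v^\gamma g(t,x,v)|\le C\langle v\rangle^{|\alpha|}\lambda^{-3|\alpha|-|\gamma|}\sup|g|.\tag{6.2}$$

This follows from hypoellipticity and the interior Schauder estimates [10, 9]. After translation and scaling, the lower-order coefficients are uniformly smooth and bounded.

**Lemma 6.1.** *For $f\in\mathcal S$ and $2\le p<\infty$,*

$$\sup_t\int_{\Omega\times\mathbb R^d}\omega|f-u|^2\le C\,\mathcal L_{0,0,p}(f)^{2/p}.$$

*The same estimate holds with $u$ and $u_0$ replaced by zero.*

*Proof.* For $e=f-u$ we have $P(e^2)\le|Pf|^2+Ce^2$. The formal adjoint $P^*=-\partial_t-v\cdot\nabla_x+\beta v\cdot\nabla_v-\Delta_v$ satisfies $P^*\omega\le C\omega$. Test with $\omega\,\zeta(|v|/R)$ on $\{y>\epsilon\}$, and let $R\to\infty$ and $\epsilon\to0$. This is justified because $e$ is bounded and continuous. The outgoing flux has a favorable sign, and the incoming flux is $\int_{\Gamma_-}w\,\omega f^2$. The Grönwall and Hölder inequalities finish the proof. ∎

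### 6.2. The grazing profile

**Lemma 6.2.** *There is a continuous function $\phi(y,w)$ on $\{y\ge0\}$, smooth for $y>0$, with*

$$w\phi_y=\phi_{ww},\qquad\phi(\lambda^3y,\lambda w)=\lambda^{1/2}\phi(y,w),\qquad\phi(0,w)=(w_-/\pi)^{1/2}.$$

*For $y>0$ it satisfies $\phi>0$, $\phi_y>0$, and*

$$|\partial_w^j\phi|\le C_jr^{1/2-j},\qquad|\partial_w^j\phi_y|\le C_jr^{-5/2-j}.$$

*As $y\downarrow0$, $\phi_w$ tends to $0$ for $w>0$ and to $-(4\pi|w|)^{-1/2}$ for $w<0$.*

*Proof.* With $\mathrm{Ai}$ the Airy function, put

$$F(\tau)=e^{-2\tau^3/3}\mathrm{Ai}(\tau^2),\qquad G(\tau)=-e^{-2\tau^3/3}\mathrm{Ai}'(\tau^2),\qquad\Phi=G-\tau F.$$

Airy's equation gives $F'=-2\tau(G+\tau F)$ and $G'=\tau F'$. Hence $\Phi'=-F$, so $\Phi=\int_\tau^\infty F>0$, and $\Phi''=2\tau\Phi-4\tau^2\Phi'$.

Define $\phi=\ell^{1/2}\Phi(\tau)$, where $\ell=(12y)^{1/3}$ and $\tau=w/\ell$. The equation for $\Phi$ is exactly $w\phi_y=\phi_{ww}$. Moreover,

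$$\phi_y=2\ell^{-5/2}(G+\tau F)=2\ell^{-5/2}e^{-4\tau^3/3}\Phi(-\tau)>0.$$

As $\tau\to+\infty$, $F$ and its derivatives decay faster than any power. As $\tau\to-\infty$, the Airy expansion gives $F=(4\pi|\tau|)^{-1/2}(1+O(|\tau|^{-3}))$, and it may be differentiated termwise. Together with $G+\tau F=-F'/(2\tau)$, this gives the bounds and the limits. ∎

Put $b=v\cdot Hv-\beta w$. For smooth $A(t,x,v)$ and $g(y,w)$, the chain rule gives

$$
\begin{aligned}
P(Ag)&=(PA)g+A(wg_y-g_{ww})+(bA-2\partial_wA)g_w,\\
P^*(Ag)&=(P^*A)g-A(wg_y+g_{ww})-(bA+2\partial_wA)g_w.
\end{aligned}\tag{6.3}
$$

Since $H\nu=0$, the function $h=\frac12w\,(v\cdot Hv)-\frac14\beta w^2$ satisfies $2\partial_wh=b$. Therefore

$$P(e^h\phi)=(Pe^h)\phi.\tag{6.4}$$

The factor $e^h$ absorbs curvature of either sign. This is why convexity is irrelevant.

**Lemma 6.3.** *There is $\lambda>0$ such that $u\ge c\phi(y,w)-Cw_+$ for $|t-T/2|\le T/8$, $|v|\le1$, $0\le y\le\lambda$ and $|w|\le\lambda$. In particular, $u\notin H^1(Q)$.*

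*Proof.* Consider

$$\mathcal U=\{|t-T/2|<T/4,\ |v|<2,\ 0<y<\lambda,\ |w|<\lambda\}.$$

Choose a smooth $\Theta(t,v)\ge0$ that vanishes exactly on $\{|t-T/2|\le T/8,\ |v|\le1\}$. For small $\lambda$ we have $P(w^2-2\lambda w)\le-1$ in $\mathcal U$. By (6.4),

$$\underline u=e^h\phi+K(w^2-2\lambda w)-\Theta$$

satisfies $P\underline u\le0$ when $K$ is large. Also $\underline u\le0$ on $\{y=0,\ 0\le w\le\lambda\}$.

Let $\Sigma$ be the closure of $\partial\mathcal U\cap\{y>0\}$. At a point of $\Sigma$ with $y=0$ and $w\ge0$, either $w=\lambda$ or $\Theta>0$, so $\underline u<0$. Thus $u$ is strictly positive on the compact set $\Sigma\cap\{\underline u\ge0\}$. It follows that $u\ge c\underline u$ on $\Sigma$, and by comparison in $\overline{\mathcal U}$. This gives the inequality.

For small $w>0$, the solution therefore rises from $0$ to at least $cw^{1/2}$ as $y$ goes from $0$ to $w^3$. Hence $\int|\partial_yu|^2dy\ge cw^{-2}$, which is not integrable in $w$. ∎

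### 6.3. The identity and the lower bounds

**Proposition 6.4.** *There are $\kappa>0$, smooth functions $A,A_1$, and functions $\Psi,B$, all supported in $\{y\le y_0,\ |v|\le2\}$, such that*

$$|\Psi|\le Cr^{-5/2},\qquad B\in L^2(Q),$$

*and every $f\in\mathcal S$ satisfies*

$$\kappa=\Lambda(f)-\int_Q\Psi\,Pf+\int_QB\,(f-u),\tag{6.5}$$

*where*

$$\Lambda(f)=\int_{\Gamma_-}\frac{wA_1f-\partial_w(Af)}{\sqrt{4\pi w}}.$$

*Proof.* Let $\phi^*(y,w)=\phi(y,-w)$, $\psi=\phi^*_y>0$ and $\chi=\phi^*_w$. The equation for $\phi^*$ and its derivatives give

$$\chi_w=-w\psi,\qquad w\psi_y+\psi_{ww}=0,\qquad w\chi_y+\chi_{ww}=-\psi.$$

Choose a nonnegative $\zeta_0\in C_c^\infty(0,T)$ equal to $1$ for $|t-T/2|\le T/8$. Set

$$A=e^{-h}\zeta_0(t)\,\zeta(2y/y_0)\,\zeta(w^2)\,\zeta(|v|^2-w^2),\qquad A_1=P^*A,\qquad\Psi=A\psi-A_1\chi.$$

By (6.3), the terms containing $\psi$ itself cancel in $P^*\Psi$, leaving

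$$B:=P^*\Psi=-(bA+2\partial_wA)\psi_w-(P^*A_1)\chi+(bA_1+2\partial_wA_1)\chi_w.$$

The first coefficient vanishes for $|w|\le1$. Thus $|B|\le Cr^{-3/2}$, and $B\in L^2(Q)$.

Define $\Psi_\epsilon$ and $B_\epsilon$ by evaluating $\psi$ and $\chi$ at $(y+\epsilon,w)$. They are smooth up to the wall and obey the same bounds, uniformly in $\epsilon$. Green's formula gives

$$\int_Q\Psi_\epsilon Pf-\int_QB_\epsilon f=-\int_\Gamma wf\Psi_\epsilon.\tag{6.6}$$

For $f\in\mathcal S$, use $-w\psi=\chi_w$ and integrate by parts in $w$. The right side becomes

$$\int_\Gamma\big(wA_1f-\partial_w(Af)\big)\chi(\epsilon,w).$$

Since $|\chi|\le C|w|^{-1/2}$, dominated convergence yields

$$\int_Q\Psi Pf-\int_QBf=\Lambda(f).\tag{6.7}$$

Formula (6.6) also holds for $u$: apply it on $\{y>\epsilon'\}$ and let $\epsilon'\to0$ by continuity. As $Pu=0$ and $u=0$ on $\Gamma_-$,

$$-\int_QB_\epsilon u=\int_{\Gamma_+}|w|\,uA\,\psi(\epsilon,w)+\int_{\Gamma_+}w\,uA_1\chi(\epsilon,w).$$

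The last integral tends to zero. The first integrand on the right is nonnegative, and $\psi(\epsilon,w)\ge c\epsilon^{-5/6}$ for $|w|\le\epsilon^{1/3}$ by homogeneity. By Lemma 6.3, its integral is at least

$$c\epsilon^{-5/6}\int_{-\epsilon^{1/3}}^0|w|^{3/2}dw=c'>0.$$

Hence $\kappa:=-\int_QBu>0$. Substituting this into (6.7) gives (6.5). ∎

**Proof of Theorem 4.1(2).** Write $\mathcal L=\mathcal L_{s,\sigma,p}(f)$. We bound each term on the right of (6.5) by $C\mathcal L^{1/p}$. Lemma 6.1 does this for the last term.

For the residual, choose $s'\in[0,s]$ with $s_p<s'<1/p$, and let $p'=p/(p-1)$. The inequality $s'>s_p$ is equivalent to $(5/2-3s')p'<4$, so $y^{s'}\Psi\in L^{p'}(Q)$. The fractional Hardy inequality [6, §1.4] states that $\|y^{-s'}g\|_{L^p(\Omega)}\le C\|g\|_{W^{s',p}(\Omega)}$ for $0\le s'<1/p$. Applying it for each $(t,v)$ gives

$$\Big|\int_Q\Psi Pf\Big|\le C\|Pf\|_{W^{s,p}(Q)}.\tag{6.8}$$

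Here and below, slicing a fractional norm is legitimate because real interpolation with index $p$ commutes with $L^p$.

For the boundary term, fix $t$, $x$ and the tangential velocity, and put $g(w)=Af$. Then

$$\int_0^\infty g'(w)w^{-1/2}dw=\frac12\int_0^\infty\big(g(w)-g(0)\big)w^{-3/2}dw.$$

Since $\sigma-1/p>1/2$, the space $W^{\sigma,p}(0,\infty)$ embeds into a Hölder space of exponent greater than $1/2$. Its norm therefore bounds this integral. Integrating in the remaining variables gives $|\Lambda(f)|\le C\|f\|_{W^{\sigma,p}(\Gamma_-)}$. Thus $\kappa\le C\mathcal L^{1/p}$. ∎

**Proof of Theorem 4.2.** Write $\mathcal L_{k,l}(f)=\|\mathcal Af-\mathcal Y\|^2$ in the product Hilbert space, with

$$\mathcal Af=(Pf,\ f(0),\ f|_{\Gamma_-}),\qquad\mathcal Y=(0,u_0,0).$$

Because $u_0$ has compact support, all derivatives can be moved onto it. This gives

$$|\langle\mathcal Af-\mathcal Y,\mathcal Y\rangle|=|\langle f(0)-u_0,u_0\rangle_{H^k}|\le C_0\mathcal E(f).\tag{6.9}$$

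Since networks are linear in $a$,

$$a\cdot\nabla_a\mathcal L_{k,l}=2\langle\mathcal Au_\theta-\mathcal Y,\mathcal Au_\theta\rangle\ge2\mathcal L_{k,l}(u_\theta)-2C_0\mathcal E(u_\theta).\tag{6.10}$$

(1) Let $\Pi$ be the orthogonal projection onto $\overline{\mathcal A\mathcal V}$. Along any minimizing sequence, $\mathcal Af_n\to\Pi\mathcal Y$. Lemma 6.1, applied to differences, gives a common limit $u_*$. By Theorem 4.1(2) and (6.9),

$$c\le\|\mathcal Y-\Pi\mathcal Y\|^2=\langle\mathcal Y-\Pi\mathcal Y,\mathcal Y\rangle\le C_0\mathcal E(u_*).$$

The claim about critical points follows from (6.10). For masked networks, $\mathcal L_{k,l}=\mathcal L_{k,2}$, so the same arguments apply.

(2) Let $K$ be the supremum of $|f|+|\nabla_vf|$ on $\Gamma_-\cap\{|v|\le2\}$. Split $\Lambda(f)$ at $w=\lambda\le1$. By Cauchy–Schwarz,

$$|\Lambda(f)|\le CK\sqrt\lambda+C\sqrt{\log(2/\lambda)}\,\|f\|_{H^1(\Gamma_-)}.$$

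Take $\lambda=c(2+K)^{-2}$, so that the first term is at most $\kappa/2$. Then (6.5), (6.8) and Lemma 6.1 give $\mathcal L_{k,1}(f)\ge c/\log(2+K)$. For a network, $|\tanh t|\le|t|$ and $|\tanh'|\le1$ imply $K\le C(1+|\theta|)^{L+1}$ at every width. ∎

### 6.4. Approximation up to the critical orders

For small $\delta>0$, let $u_\delta$ solve (3.1) on the larger domain $\Omega_\delta=\{y>-\delta^3\}$, with the same $u_0$. Put $y_\delta=y+\delta^3$ and $r_\delta=y_\delta^{1/3}+|w|$. All constants below are independent of $\delta$.

**Lemma 6.5.** *For every $m\ge2$, $0\le t\le T+1$ and $-\delta^3<y\le y_0$,*

$$0\le u_\delta\le C_me^{-c|v|^2}r_\delta^{1/2}\big(1+w_+^3/y_\delta\big)^{-m}.$$

*Proof.* Let $R$ be the value of $\langle v\rangle$ at the point considered, and put $\Theta=(\langle v\rangle-R)^2$. We work in boxes contained in $\{\Theta<1\}$. There $u_\delta\le Ce^{-cR^2}$, $|b|\le CR^2$ and $|P\Theta|\le CR$. In each box, $u_\delta$ vanishes at $t=0$ and on the incoming wall.

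*Step 1.* Take $\lambda=c_1R^{-2}$, $\hat y=y_\delta/\lambda^3$ and $\hat w=w/\lambda$. In the box $0<\hat y<1$, $|\hat w|<1$, $\Theta<1$, set

$$\overline u=Ke^h\phi(\hat y,\hat w)+2\hat w-\hat w^2+\Theta.$$

For small $c_1$ we have $|h|\le1$ and $|Pe^h|\le CR^4$. Since $\phi(\hat y,\hat w)\ge(\hat w_-/\pi)^{1/2}$, a large absolute constant $K$ makes $\overline u\ge0$ in the box and $\overline u\ge1$ on the faces $\hat y=1$, $|\hat w|=1$ and $\Theta=1$. By (6.4),

$$P\overline u\ge2\lambda^{-2}-CR^2\lambda^{-1}-CR^4\ge0$$

if $c_1$ is small. Comparison gives $u_\delta\le Ce^{-cR^2}(r_\delta/\lambda)^{1/2}$ at our point. If the point is outside the box, then $r_\delta\ge\lambda$ and this bound is immediate. This proves the lemma for $w\le0$.

*Step 2.* Suppose the point has $w=w_1>0$. Now take $\lambda=\min(w_1,c_1R^{-2})$, so that $w_1/\lambda\le CR^3$. If $y_\delta\ge\lambda^3$, Step 1 suffices.

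Otherwise put $\hat y=y_\delta/\lambda^3$ and $\hat w=(w-w_1)/\lambda$. In the box $0<\hat y<1$, $|\hat w|<1/2$, $\Theta<1$, let $g=K\hat y+\hat w^2+\Theta$. There $w\ge\lambda/2$, so

$$P_0g\ge(K/2-C)\lambda^{-2},\qquad|\nabla_vg|^2\le8\lambda^{-2}g.$$

Thus $P(g^m)\ge0$ when $c_1$ is small and $K=K(m)$ is large. On the lateral faces $g\ge1/4$. Comparison and Step 1 give

$$u_\delta\le C_m(y_\delta/\lambda^3)^m\,w_1^{1/2}e^{-cR^2}$$

at our point. The powers of $w_1/\lambda$ are absorbed by the Gaussian factor. ∎

We next estimate derivatives. The function $u_\delta-u_{\rm free}$, extended by zero to $t<0$, solves the equation over $\Omega_\delta$. Applying (6.2) with $\lambda=c\delta^2/\langle v\rangle$ gives

$$|D^\alpha u_\delta|\le C_\alpha\delta^{-C_\alpha}e^{-c|v|^2}\quad\text{on }\overline Q.\tag{6.11}$$

In particular, $u_\delta\in\mathcal S$.

In the collar, $u_\delta$ itself extends by zero to negative times. Consider a point of the layer

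$$\mathcal R_\delta=\{0\le y\le2\delta^3,\ w\ge-2\delta\},$$

and take $\lambda=c\delta/(\langle v\rangle\langle w/\delta\rangle)$. Across the corresponding cylinder, $y$ changes by at most $\delta^3/2$ and $w$ by at most $\delta$. Lemma 6.5 and (6.2) give, for every $m$,

$$|\partial_{t,x}^\alpha\partial_v^\gamma u_\delta|\le C\delta^{1/2-3|\alpha|-|\gamma|}\langle w/\delta\rangle^{-m}e^{-c|v|^2}\quad\text{on }\mathcal R_\delta.\tag{6.12}$$

Derivatives along the wall satisfy a better bound. Put $\mathbf t_i=e_i-\nu_i\nu$ and

$$Z_i=\mathbf t_i\cdot\nabla_x+\big(wH\mathbf t_i-(v\cdot H\mathbf t_i)\nu\big)\cdot\nabla_v,\qquad1\le i\le d.$$

**Lemma 6.6.** *For $Z\in\{\partial_t,Z_1,\dots,Z_d\}$, we have $\|Zu_\delta\|_{L^p(\Gamma_-)}\le C\delta^{1/(2p)}$.*

*Proof.* For $w\ge\sqrt\delta$, (6.12) with $m=7$ gives $|Zu_\delta|\le C\delta e^{-c|v|^2}$. It therefore suffices to prove $|Zu_\delta|\le C\omega$ on $\Gamma$.

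By Dynkin's formula, $\partial_tu_\delta$ is given by (6.1) on $\Omega_\delta$, with the compactly supported datum $-(P-\partial_t)u_0$. This settles $Z=\partial_t$.

For $Z_i$, choose a smooth $U(y)\ge0$ that is positive exactly for $-y_0/2<y<-\delta^3$. For $\mu>0$, let

$$g=e^{d\beta t}\,\mathbb E\Big[u_0(X_t,V_t)\exp\Big(-\mu\int_0^tU(y(X_{t'}))\,dt'\Big)\Big].$$

Then $(P+\mu U)g=0$ in the whole space, $0\le g\le u_{\rm free}$, and all derivatives of $g$ have Gaussian decay in $v$. As $\mu\to\infty$, the immediate exit property gives $g\to u_\delta$ over $\Omega_\delta$. By (6.2), the derivatives converge locally as well.

The velocity part of $Z_i$ generates a rotation, so $Z_i$ commutes with $\Delta_v$ and $v\cdot\nabla_v$. Also $Z_iy=Z_iw=0$. Hence $Z_iU=0$, and the vector field $[P,Z_i]=[v\cdot\nabla_x,Z_i]$ annihilates $y$. Its spatial part is thus a combination of the $\mathbf t_j$, and

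$$|[P,Z_i]g|\le C\langle v\rangle\sum_j|Z_jg|+C\langle v\rangle^2|\nabla_vg|.$$

Discarding the favorable terms containing $\mu U$, we obtain

$$
\begin{aligned}
P_0\sum_i(Z_ig)^2&\le C\langle v\rangle\sum_i(Z_ig)^2+C\langle v\rangle^4|\nabla_vg|^2,\\
P_0\big(\langle v\rangle^4g^2\big)&\le C\langle v\rangle^4g^2-\langle v\rangle^4|\nabla_vg|^2.
\end{aligned}
$$

So for large $K$, the function $\Xi=\sum_i(Z_ig)^2+K\langle v\rangle^4g^2$ satisfies $P_0\Xi\le C_1\langle v\rangle\Xi$ in $\{|y|<y_0\}$. It vanishes at $t=0$. On $|y|=y_0$, (6.2) gives $\Xi\le Ce^{-c|v|^2}$, uniformly in $\mu$ and $\delta$.

For large $C_2$, the function

$$\overline\Xi=\exp\big(C_2t-(2+C_1(T-t))\langle v\rangle\big)$$

satisfies $P_0\overline\Xi\ge C_1\langle v\rangle\overline\Xi$. Since $\Xi/\overline\Xi\to0$ as $|v|\to\infty$, the weak maximum principle gives $\Xi\le C\overline\Xi\le C\omega^2$. Let $\mu\to\infty$. ∎

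**Lemma 6.7.** *Suppose $g$ is smooth on $\overline Q$ and $|D^\alpha g|\le K\langle v\rangle^{-d-1}$ for $|\alpha|\le m+2d+3$. For every $M\ge8$, there are coefficients in (4.1) with $|a|\le CKM$ and*

$$|D^\alpha(\mathcal N_a-g)|\le CKM^{-1/3}\langle v\rangle\quad\text{on }\overline Q,\qquad|\alpha|\le m.$$

*Proof.* Extend $g$ to $\mathbb R^{2d+1}$ with $W^{m+2d+3,1}$ norm at most $CK$. Then $\int|\hat g(\xi)|\langle\xi\rangle^{m+1}d\xi\le CK$.

The function $\vartheta(t)=\tanh(t+1)-\tanh(t-1)$ and its derivatives decay exponentially, and

$$\int\vartheta(t)e^{-it}dt=\frac{2\pi\sin1}{\sinh(\pi/2)}\ne0.$$

Fourier inversion therefore gives

$$g(z)=\iint\varrho(\xi,\xi_0)\,\vartheta(\xi\cdot z+\xi_0)\,d\xi_0\,d\xi,\qquad\varrho=c\operatorname{Re}\big(\hat g(\xi)e^{-i\xi_0}\big).$$

Put $R=M^{1/3}/2$ and restrict the integral to $|\xi|\le R$, $|\xi_0|\le2R^2$. Derivatives up to order $m$ change by at most $CK\langle z\rangle/R$. For the truncation in $\xi_0$, this follows from exponential decay if $|z|\le R$, and from the bound $CK$ otherwise.

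Now round $(\xi,\xi_0)$ inside $\vartheta$ to the grid of mesh $1/M$. The additional error is at most $CKR^2\langle z\rangle/M$. The result has the form (4.1), with $\sum|a_{\xi,\xi_0}|\le CKR^2$. ∎

**Proof of Theorem 4.1(1) and (3).** Let $\delta_j=2^{-j}\delta_0$ for $1\le j\le J$, with $\delta_0$ small. We use the $J$-method of real interpolation [2, Chapter 3]: for a geometric sequence $t_j$ and $0<\gamma<1$,

$$\Big\|\sum_jg_j\Big\|_{W^{\gamma,p}}^p\le C\sum_jt_j^{-\gamma p}\big(\|g_j\|_{L^p}+t_j\|g_j\|_{W^{1,p}}\big)^p.\tag{6.13}$$

*Case $\sigma\le\sigma_p$.* The average $f^J=J^{-1}\sum_ju_{\delta_j}$ satisfies the equation and the initial condition exactly. We have $|\mathbf t_i\cdot\nabla_xu_\delta|\le|Z_iu_\delta|+C|v||\nabla_vu_\delta|$. So (6.12) and Lemma 6.6 imply

$$\|u_\delta\|_{L^p(\Gamma_-)}+\delta\|u_\delta\|_{W^{1,p}(\Gamma_-)}\le C\delta^{\sigma_p}.\tag{6.14}$$

If $p>2$, apply (6.13) with $t_j=\delta_j$ and $\gamma=\sigma_p$. If $p=2$, sum (6.12) directly:

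$$\sum_j|\nabla_vu_{\delta_j}|\le C(w+\delta_J)^{-1/2}e^{-c|v|^2}\quad\text{on }\Gamma_-.$$

The square of the right side has integral $O(J)$, also with a factor $\langle v\rangle^2$. The bounds in Lemma 6.6 are summable. In both cases,

$$\mathcal L_{s,\sigma,p}(f^J)\le CJ^{1-p}.\tag{6.15}$$

*Case $s\le s_p$.* Set

$$\tilde u_\delta=(1-\zeta_\delta)u_\delta,\qquad\zeta_\delta=\zeta(y/\delta^3)\,\zeta(-w/\delta).$$

This function vanishes near $\overline{\Gamma_-}$, has initial value $u_0$, and satisfies (6.11). Its residual

$$P\tilde u_\delta=-(P_0\zeta_\delta)u_\delta+2\nabla_v\zeta_\delta\cdot\nabla_vu_\delta$$

is supported in $\mathcal R_\delta$. By (6.12), for $i=0,1$,

$$|D^iP\tilde u_\delta|\le C\delta^{-3/2-3i}\langle w/\delta\rangle^{-2}e^{-c|v|^2}\mathbf 1_{\mathcal R_\delta}.$$

Integration gives

$$\|P\tilde u_\delta\|_{L^p(Q)}+\delta^3\|P\tilde u_\delta\|_{W^{1,p}(Q)}\le C\delta^{4/p-3/2}=C\delta^{3s_p}.\tag{6.16}$$

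If $p<8/3$, apply (6.13) with $t_j=\delta_j^3$ and $\gamma=s_p$. If $p=8/3$, use

$$\sum_j|P\tilde u_{\delta_j}|\le C(r+\delta_J)^{-3/2}e^{-c|v|^2},$$

whose $p$-th power has integral $O(J)$. Thus (6.15) also holds for $\tilde f^J=J^{-1}\sum_j\tilde u_{\delta_j}$.

To prove (1), apply Lemma 6.7 to $f^J/\omega$ or $\tilde f^J/\omega$. Let $M\to\infty$ and then $J\to\infty$.

For (3), first cut $\tilde f^J$ off at large $|v|$. Its quotient by $\mathfrak m\omega$ is then smooth and compactly supported, so Lemma 6.7 applies again. Conversely, masked networks have zero boundary loss of every order, so (2) gives a positive infimum when $s>s_p$. ∎

### 6.5. Training

Suppose gradient steps lower a loss $\mathcal L$ by at least $\frac12\eta_n|\nabla\mathcal L|^2$. Summation and Cauchy–Schwarz give

$$\sum_{n<N}\eta_n|\nabla\mathcal L(\theta_n)|^2\le2\mathcal L(\theta_0),\qquad|\theta_N-\theta_0|^2\le2\mathcal L(\theta_0)S_N.\tag{6.17}$$

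**Proof of Theorem 4.3.** Let $\lambda_M$ be the largest Hessian eigenvalue. We have $c\le\lambda_M\le CM^C$, where the lower bound comes from the feature $(\xi,\xi_0)=(0,1)$. The standard estimate for gradient descent on a convex quadratic gives, for every $a^*$,

$$\mathcal L_{k,l}(f_N)\le\mathcal L_{k,l}(\omega\mathcal N_{a^*})+\frac{\lambda_M|a^*|^2}{2N}.$$

Obtain $a^*$ by applying Lemma 6.7 to $f/\omega$, with $f$ chosen as follows.

- If $l=0$, take $f=u_\delta$ with $\delta=\delta_0M^{-c}$. Its loss is $O(\delta^2)$ by (6.14).
- If $k=0$, take $f=\tilde u_\delta$ with the same $\delta$. Its loss is $O(\delta)$ by (6.16).
- If $k\ge1$ and $l=1$, take $f=f^J$ with $J=\lceil c\log M\rceil$. Its loss is $O(1/J)$ by (6.15).

For small $c$, (6.11) allows $K\le CM^{1/6}$ in Lemma 6.7. Passing to the network then changes the square root of the loss by at most $CM^{-1/6}$. Together with Lemma 6.1, this proves the upper bounds.

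For the lower bounds, let $\mathcal A_Ma=\mathcal A(\omega\mathcal N_a)$. Gradient descent gives

$$\mathcal Y-\mathcal Af_N=\mathcal T^N\mathcal Y,\qquad\mathcal T=I-\frac{\mathcal A_M\mathcal A_M^*}{\|\mathcal A_M\|^2}.$$

Since $0\le\mathcal T\le I$, (6.9) yields

$$\mathcal L_{k,l}(f_N)=\|\mathcal T^N\mathcal Y\|^2\le\langle\mathcal T^N\mathcal Y,\mathcal Y\rangle\le C_0\mathcal E(f_N).$$

Theorem 4.1(2) now proves (3). By (6.17), the full parameter vector of $f_N$ has norm at most $CM^C\sqrt N$. Theorem 4.2(2) then gives the lower bounds in (2). ∎

**Proof of Theorem 4.4.** Expand $|a_{n+1}|^2$, take expectations, and use (6.10):

$$\mathbb E|a_{n+1}|^2\le\mathbb E|a_n|^2+\mathbb E|a_{n+1}-a_n|^2-4\eta_n\,\mathbb E\big[\mathcal L_{k,l}(u_{\theta_n})-C_0\mathcal E(u_{\theta_n})\big].$$

Summing over $n<N$ gives

$$C_0\overline{\mathcal E}_N+\frac{\Sigma_N}{4S_N}\ge\min_{n<N}\mathbb E\,\mathcal L_{k,l}(u_{\theta_n}).$$

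If $l\ge2$ or the networks are masked, apply Theorem 4.1(2). If $l=1$, apply Theorem 4.2(2) and Jensen's inequality for the convex decreasing function $x\mapsto1/\log(2+x)$.

For gradient descent, (6.17) gives $\Sigma_N=O(1)$ and $R_N=O(1+\sqrt{S_N})$, while $S_N\le N$. For stochastic gradient descent, $R_N=O(N)$ and $\Sigma_N/S_N=O(N^{-c})$. Both limit statements follow. ∎
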